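# Doubly exponential convergence of a boosted scaled subgradient method for subanalytic DC programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The boosted scaled subgradient method (BSSM) of Ferreira, Santos and Souza minimizes the difference of a smooth convex function and a possibly non-smooth one. Under the Kurdyka–Łojasiewicz (KŁ) property with exponent $\theta<1/2$, its functional values converge at the rate $O(k^{-1/(1-2\theta)})$. We add a second boosting step, which extrapolates along a randomly centered regularization path and costs one extra subgradient and at most one extra function value per iteration. The new method keeps the complexity bound, the KŁ convergence theorem and the rates for the functional values of BSSM. If the objective function is subanalytic, then almost surely the rate improves to $\exp(-\mu^k)$ with $\mu>1$, whatever the KŁ exponent. The limit may be degenerate, non-isolated, or a point of non-differentiability, and linear constraints are allowed. We also show that no randomized first-order method is faster than doubly exponential on this class.

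## 1. Introduction

We study the DC problem

$$\min_{x\in C}\ \phi(x):=g(x)-h(x),\tag{1.1}$$

where $g,h:\mathbb R^n\to\mathbb R$ are convex, $\nabla g$ is Lipschitz continuous, and $C$ is $\mathbb R^n$ or a nonempty polyhedron. Clustering, multidimensional scaling and source location problems have this form; see [4, 13].

Ferreira, Santos and Souza [13] proposed BSSM for (1.1). It takes a scaled subgradient step and prolongs it by a line search. For $C=\mathbb R^n$ they proved an $O(\epsilon^{-2})$ complexity bound, and full convergence to a critical point $x^*$ under the KŁ property. If the desingularizing function is a multiple of $s^\theta$ with $\theta<1/2$, their rate is

$$\phi(x^k)-\phi(x^*)=O\big(k^{-1/(1-2\theta)}\big);\tag{1.2}$$

see [13, Theorems 4.7, 4.14 and 4.15]. The arXiv version also asserts linear convergence for every $\theta$ (Theorem 4.16), but Example 3.4 below disproves this for all admissible parameters. To beat (1.2), the iteration must be changed.

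Our aim is to remove the dependence of the type of convergence on $\theta$. We give BSSM a second boosting step, which proposes trial points $z^k$, and we prove the following.

1. The conclusions of [13, Theorems 4.7, 4.14 and 4.15] persist under the same assumptions (Proposition 4.4 and Theorem 4.7).
2. If $\phi$ is subanalytic and the iterates have a cluster point, then almost surely the error in the functional values, the stationarity residual and the distance to the critical set are eventually at most $\exp(-\mu^k)$, for some $\mu>1$. The trial points converge to a critical point at the same rate (Theorem 5.5). Accuracy $\epsilon$ therefore costs $O(\log\log(1/\epsilon))$ subgradients instead of a power of $1/\epsilon$. The method is not told any exponent.
3. This order cannot be improved, even with randomization (Theorem 6.1).

BSSM descends from the boosted DC algorithm [2, 4]. Later work includes linearly constrained, inexact and secant variants [1, 3, 12], a variant for non-smooth first components [18], projected subgradient methods for upper-$C^2$ functions [17], and worst-case examples for the DC algorithm [16]. The rate (1.2) is the standard one for descent methods under the KŁ property [15]. Faster rates are known under additional hypotheses. The semi-Newton method of [5] is superlinear under regularity conditions at the solution. Cubic regularization is superlinear for smooth functions with $\theta>1/3$ [26]. Adaptive long steps give nearly linear convergence under fourth-order growth [9]. We know of no earlier method with even a linear rate on all subanalytic instances of (1.1).

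Several ingredients are borrowed. Random centers come from probability-one homotopies [8]; see also [10] for generic regularity in tame optimization. Extrapolation along a penalty path goes back to [14]. Extrapolation in a fractional power of the path parameter is the idea of the power series endgame of Morgan, Sommese and Wampler [21] for analytic equations, which is the closest precursor of our boosting step. It also appears in interior point methods [23]. Our contribution has three parts. We show that the paths of a non-smooth, non-convex DC function stay polynomially far from its kinks. We show that the path parameter can be squared at bounded cost. Finally, we embed this in a globally convergent descent method that knows none of the constants involved.

Section 2 collects the tools and Section 3 states the assumptions. Section 4 presents the method and its general convergence properties. The main theorem is proved in Section 5 and the lower bound in Section 6. Section 7 contains final remarks.

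## 2. Preliminaries

We write $B(x,r)$ for a closed ball, $P_C$ for the Euclidean projection onto $C$, $N_C$ for the normal cone, and $\partial_c$ for the Clarke subdifferential.

**Definition 2.1.** A locally Lipschitz function $f$ has the *KŁ property* at $x^*$ if there are $\eta>0$ and a continuous concave $\gamma:[0,\eta)\to\mathbb R_+$, with $\gamma(0)=0$ and a continuous positive derivative on $(0,\eta)$, such that
$$\gamma'(f(x)-f(x^*))\operatorname{dist}(0,\partial_cf(x))\ge1$$
for all $x$ near $x^*$ with $0<f(x)-f(x^*)<\eta$.

*Definable* will always mean globally subanalytic. Semialgebraic sets are definable, and so is the restriction of a continuous subanalytic function on $\mathbb R^n$ to a ball.

**Theorem 2.2** ([11]; for (iv), [25]).

(i) A set described by a first-order formula in definable sets is definable. A definable family of nonempty sets has a definable selection. The finite members of a definable family have bounded cardinality.

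(ii) A definable subset of $\mathbb R^n$ has measure zero if and only if its dimension is less than $n$. Definable maps do not raise dimension, and $\dim(\overline A\setminus A)<\dim A$ for $A\neq\emptyset$. If all fibers of a definable surjection $A\to A'$ have dimension $d$, then $\dim A=\dim A'+d$. For each $r$, a definable function on an open subset of $\mathbb R^n$ is $C^r$ outside a closed definable set of dimension less than $n$.

(iii) A definable function of $t>0$ either vanishes for all small $t$, or has a convergent Puiseux expansion $at^q+\cdots$ at $0$, with $a\ne0$ and $q\in\mathbb Q$.

(iv) The $\varepsilon$-neighborhood of a bounded definable subset of $\mathbb R^n$ of dimension less than $n$ has volume $O(\varepsilon)$.

**Theorem 2.3** (Puiseux's theorem with parameters [22]; see also [19]). Let $\Omega\subset\mathbb R^n$ be an open ball and $F$ a bounded definable map on $(0,1)\times\Omega$. There is an integer $p_0\ge1$ such that $\tau\mapsto F(\tau^{p_0},c)$ extends analytically to $\tau=0$ for every $c$ outside a definable set of dimension less than $n$.

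**Lemma 2.4.** Let $F:(0,1)\times\Omega\to[0,1]$ be definable. There is an integer $N\ge2$ such that, for each $c$, either $F(t,c)=0$ for all small $t$, or $F(t,c)>t^N$ for all small $t$.

*Proof.* Where the first alternative fails, the leading exponent $\lim_{t\downarrow0}t\,\partial_tF/F$ is a definable function of $c$ with rational values. Its range contains no interval, so it is finite. ∎

**Theorem 2.5** ([6, Theorem 3.1]). Let $E$ be a subanalytic function that is continuous on its closed domain. Let $S\subset\operatorname{dom}E$ be compact and $\bar e\in\mathbb R$. There are $\theta\in(0,1/2)$ and $M,\eta>0$ such that
$$|E(x)-\bar e|^{1-\theta}\le M\operatorname{dist}(0,\partial E(x))$$
for all $x\in S$ with $|E(x)-\bar e|<\eta$. Here $\partial$ is the limiting subdifferential.

The statement in [6] is local. The form above follows by covering $S\cap\{E=\bar e\}$ with finitely many neighborhoods.

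## 3. The DC problem and assumptions

As in [13], we assume throughout:

* **(H1)** $g$ and $h$ are strongly convex with modulus $\sigma>0$.
* **(H2)** $\inf_{\mathbb R^n}\phi>-\infty$.
* **(H3)** $g$ is differentiable and $\nabla g$ is Lipschitz continuous with constant $L>\sigma$.

The following assumption is used only where stated.

* **(H4)** $\phi$ is subanalytic.

**Remark 3.1.** Subanalyticity is the criterion offered in [13] for the KŁ property. It holds for semialgebraic functions, and for functions built from real analytic ones by finitely many sums, products, maxima and minima. All the examples in [13] satisfy it.

Put $K:=L-\sigma$. We have $\partial_c\phi(x)=\nabla g(x)-\partial h(x)$. The descent lemma for $g$ and the strong convexity of $h$ give

$$\phi(y)\le\phi(x)+\langle v,y-x\rangle+\tfrac K2\|y-x\|^2,\qquad v\in\partial_c\phi(x).\tag{3.1}$$

**Definition 3.2.** A point $x\in C$ is *critical* if $0\in\partial_c\phi(x)+N_C(x)$. The set of critical points is denoted by $\mathcal C^*$.

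**Lemma 3.3.**

(i) Suppose that $x_j\to x$, $y_j\to x$, $y_j\in C$, $v_j\in\partial_c\phi(x_j)$, $\xi_j\in N_C(y_j)$ and $v_j+\xi_j\to0$. Then $x\in\mathcal C^*$.

(ii) Under (H4), $\phi$ takes finitely many values on each bounded subset of $\mathcal C^*$.

*Proof.* Item (i) holds because $\partial_c\phi$ is locally bounded and both $\partial_c\phi$ and $N_C$ have closed graphs.

If (ii) fails, Theorem 2.2 gives a $C^1$ arc $x(s)\in\mathcal C^*$, defined on an open interval, with $\phi(x(s))=s$. Fix $s$ and $v\in\partial_c\phi(x(s))$ with $-v\in N_C(x(s))$. The function $\langle v,x(\cdot)\rangle$ is minimal at $s$, so $\langle v,x'(s)\rangle=0$. Then (3.1) gives $\varepsilon=\phi(x(s+\varepsilon))-\phi(x(s))\le o(\varepsilon)$ as $\varepsilon\downarrow0$, a contradiction. ∎

**Example 3.4.** Let $C=\mathbb R$ and $\phi(x)=x^4/(1+x^4)$, for which $\theta=1/4$ at $0$. Since $\phi''$ is bounded, (H1)–(H4) hold with $h$ a large multiple of $x^2$. For any admissible parameters, BSSM has the form $x^{k+1}=x^k-s_k\phi'(x^k)$, with $s_k$ in a compact subset of $(0,\infty)$.

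For small $x^0>0$ the iterates thus decrease to $0$ and satisfy $x^{k+1}\ge x^k(1-M(x^k)^2)$, with $M(x^k)^2\le1/2$. Hence $(x^{k+1})^{-2}\le(x^k)^{-2}+6M$, and
$$x^k\ge\big((x^0)^{-2}+6Mk\big)^{-1/2}.$$
So (1.2) is attained and the convergence is not linear.

## 4. Boosted scaled subgradient method with path extrapolation

For $t>0$ and $c\in\mathbb R^n$ define

$$\Phi_{t,c}(x):=\phi(x)+\frac{\operatorname{dist}(x,C)^2}{2t^2}+\frac t2\|x-c\|^2,\qquad V_{t,c}(x):=v+\frac{x-P_Cx}{t^2}+t(x-c),$$

where $v$ is whichever element of $\partial_c\phi(x)$ the oracle returns. The middle terms vanish if $C=\mathbb R^n$. We omit $c$ when it is fixed. With $K_t:=K+t^{-2}+t$, inequality (3.1) gives

$$\Phi_t(y)\le\Phi_t(x)+\langle V_t(x),y-x\rangle+\tfrac{K_t}2\|y-x\|^2.\tag{4.1}$$

Let $(p_\ell)_{\ell\ge1}$ be the sequence $1,1,2,1,2,3,\dots$, in which every positive integer occurs infinitely often. The trial points come from the following procedure, which the main algorithm executes a little at a time.

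**Algorithm 4.1 (run number $\ell$, started at iteration $k_\ell$).**

1. Set $b:=x^{k_\ell}$, $\delta:=\ell^{-2}$, $t:=k_\ell^{-1/2}$, $p:=p_\ell$ and $m:=2p^2$. Draw $c\in B(b,\delta)$ and $u\in B(b,t^2)$ uniformly and independently.
2. *Descent.* While $\|V_t(u)\|>t^{2p}$, do the following. Put $u^+:=u-V_t(u)/(2K_t)$. If $u^+\in B(b,4\delta)$, set $u\leftarrow u^+$. Otherwise take $\bar u\in[u,u^+]$ with $\|\bar u-b\|=4\delta$, issue the trial point $P_C\bar u$, and quit.
3. *Test.* Set $\tau:=t^{1/p}$ and evaluate $V_t(u)$. With $x^k$ the current main iterate, quit unless
$$\|V_t(u)\|\le t,\qquad\|u-b\|\le5\delta,\qquad\phi(P_Cu)\le\phi(x^k)+\tau^{1/4}.\tag{4.2}$$
Issue the trial point $P_Cu$.
4. *Scale matrix.* Let $H$ have the columns $t^{-p}\big(V_t(u+t^pe_i)-V_t(u)\big)$, $i=1,\dots,n$. Quit if $H$ is singular.
5. *Scaled steps.* For $i=0,\dots,m$, put $\tau_i:=\tau+it^p$ and $t_i:=\tau_i^p$. Starting from $y=u$, perform $2m+4$ steps $y\leftarrow y-H^{-1}V_{t_i}(y)$, and call the result $y_i$.
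6. *Boost.* Let $u^+$ be the value at $\tau^2$ of the polynomial of degree at most $m$ that interpolates the pairs $(\tau_i,y_i)$. Quit if $\|u^+-u\|>\tau^{1/3}$. Otherwise set $u\leftarrow u^+$ and $t\leftarrow t^2$, and go to Step 3.

One pass through Steps 3–6 is called a *stage*. It uses $Q:=n+1+(m+1)(2m+4)$ evaluations of $V$.

**Algorithm 4.2 (BSSM with path extrapolation).**

1. Fix $\lambda_{\max},\rho>0$, $0<\omega\le\varpi$ and $0<\beta_{\min}<\beta_{\max}<\omega/K$. Take $x^0\in C$. Set $k:=0$, $\ell:=0$ and $k_0:=2$.
2. Choose $v^k\in\partial_c\phi(x^k)$, $\beta_k\in[\beta_{\min},\beta_{\max}]$ and a symmetric $H_k$ with $\omega I\preceq H_k\preceq\varpi I$. Let $y^k$ minimize
$$\langle v^k,x-x^k\rangle+\tfrac1{2\beta_k}\langle H_k(x-x^k),x-x^k\rangle$$
over $x\in C$. Put $d^k:=y^k-x^k$, and stop if $d^k=0$.
3. Choose $\lambda_k\in[0,\lambda_{\max}]$ such that $\hat x^k:=y^k+\lambda_kd^k$ lies in $C$ and $\phi(\hat x^k)\le\phi(y^k)-\rho\lambda_k^2\|d^k\|^2$.
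4. If no run is active and $k\ge2k_\ell$, increase $\ell$ by one, set $k_\ell:=k$ and start run $\ell$. If a run is active and $\|\hat x^k-b\|>6\delta$, end it. If a run is still active, let it make one evaluation of $V$ and continue until it needs the next one or quits.
5. If Step 4 issued a trial point $z$ with $\phi(z)<\phi(\hat x^k)$, *accept* it by setting $x^{k+1}:=z$. Otherwise set $x^{k+1}:=\hat x^k$. Increase $k$ by one and go to Step 2.

We denote by $z^k$ the last trial point issued up to iteration $k$, with $z^k:=x^0$ if there is none. All free choices are assumed to be measurable and not to depend on future random draws. Note that $k_\ell\ge2^{\ell+1}\ge\ell^2$, so every run starts with $t\le1/2$ and $t^2\le\delta$.

**Remark 4.3.** The value $\lambda_k=0$ and the backtracking rules of [13] are admissible in Step 3. With those rules and without Step 4, Algorithm 4.2 is BSSM, in its unconstrained or its linearly constrained form. Step 4 adds at most one subgradient, one function value and two projections per iteration.

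### 4.1. Well definition, partial convergence and iteration complexity

The optimality condition for $y^k$ reads

$$\xi^k:=-v^k-\beta_k^{-1}H_kd^k\in N_C(y^k).\tag{4.3}$$

If $d^k=0$, it shows that $x^k$ is critical. From now on we consider infinite sequences. Put $\alpha:=\omega/\beta_{\max}-K/2>0$.

**Proposition 4.4.** For all $k$,

$$\phi(x^{k+1})\le\phi(y^k)-\rho\lambda_k^2\|d^k\|^2\le\phi(x^k)-(\alpha+\rho\lambda_k^2)\|d^k\|^2.\tag{4.4}$$

Every cluster point of $(x^k)$ is critical. Moreover, with $\underline\lambda:=\inf_k\lambda_k$,

$$\min_{0\le i\le k}\|d^i\|^2\le\frac{\phi(x^0)-\inf\phi}{(k+1)(\alpha+\rho\underline\lambda^2)}.$$

*Proof.* Since $x^k\in C$, (4.3) gives $\langle v^k,d^k\rangle\le-(\omega/\beta_{\max})\|d^k\|^2$. Now (3.1) and Steps 3 and 5 give (4.4). Summation yields the bound and $d^k\to0$. Lemma 3.3(i) and (4.3) show that cluster points are critical. ∎

The tests in Algorithm 4.1 are designed so that a run can survive only by converging fast.

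**Proposition 4.5.** Suppose that only finitely many runs are started. Then $x^k\to x^*$ and $z^k\to z^*$, where $x^*,z^*\in\mathcal C^*$ and $\phi(x^*)=\phi(z^*)$. Moreover, there is $\mu>1$ such that, for all large $k$,

$$\max\big\{\phi(x^k)-\phi(x^*),\ \|d^k\|,\ \|z^k-z^*\|\big\}\le\exp(-\mu^k).$$

*Proof.* The last run never ends, since otherwise another would start. Its descent phase is finite, because $\Phi_t$ is bounded below and, by (4.1), each step lowers it by at least $3t^{4p}/(8K_t)$. The run therefore performs infinitely many stages.

Let $u_{(j)},t_{(j)},\tau_{(j)}$ be the data at the beginning of stage $j\ge0$. Then $\tau_{(j)}=\tau_{(0)}^{2^j}$ with $\tau_{(0)}<1$. By the test in Step 6, $u_{(j)}$ converges to some $z^*$, and $\|u_{(j)}-z^*\|=O(\tau_{(j)}^{1/3})$.

By (4.2), $V_{t_{(j)}}(u_{(j)})\to0$. Hence the vectors $t_{(j)}^{-2}(u_{(j)}-P_Cu_{(j)})\in N_C(P_Cu_{(j)})$ are bounded. It follows that $P_Cu_{(j)}\to z^*$, and Lemma 3.3(i) gives $z^*\in\mathcal C^*$.

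The point $P_Cu_{(j)}$ is issued at iteration $k(j)=k(0)+jQ$. The acceptance rule and (4.2) give

$$\phi(x^{k(j)+1})\le\phi(P_Cu_{(j)})\le\phi(x^{k(j)})+\tau_{(j)}^{1/4}.$$

Thus $\phi(x^k)\downarrow\phi(z^*)$. Let $k(j)<k\le k(j+1)$. Since $\phi$ is locally Lipschitz, both $\phi(x^k)-\phi(z^*)$ and $\|z^k-z^*\|$ are $O(\tau_{(j)}^{1/3})$. By (4.4), $\|d^k\|=O(\tau_{(j)}^{1/6})$. This gives the estimate for any $\mu\in(1,2^{1/Q})$.

In particular $\sum_k\|\hat x^k-x^k\|<\infty$. If finitely many trial points are accepted, $(x^k)$ is therefore a Cauchy sequence. If infinitely many are accepted, they tend to $z^*$, and then so does $(x^k)$. The limit is critical by Proposition 4.4. ∎

### 4.2. Convergence analysis under the KŁ property

Given a cluster point $x^*$, put $r_k:=\phi(x^k)-\phi(x^*)$. By (4.4), $r_k>0$ and $r_k\downarrow0$.

**Lemma 4.6.** Let $x^*$ be a cluster point. Suppose that there are $\varepsilon>0$ and a function $\gamma\ge0$ with $\gamma(0^+)=0$ such that

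$$\|\hat x^k-x^k\|\le\gamma(r_k)-\gamma(r_{k+1})\tag{4.5}$$

for all large $k$ with $x^k\in B(x^*,\varepsilon)$. Then $x^k\to x^*$.

*Proof.* By Proposition 4.5 we may assume that there are infinitely many runs. Let $\ell(k)$ be the number of the last run started up to iteration $k$, so that $\ell(k)\to\infty$. We claim that, for $k_1\le k<k'$,

$$\|x^{k'}-x^k\|\le\sum_{i=k}^{k'-1}\|\hat x^i-x^i\|+11\sum_{\ell\ge\ell(k)}\ell^{-2}.\tag{4.6}$$

Indeed, suppose that run $\ell$ has trial points accepted during the iterations $k,\dots,k'-1$, first at $i$ and last at $i'$. Then $\hat x^i\in B(b,6\delta)$. Also $x^{i'+1}\in B(b,5\delta)$, because $b\in C$ and $P_C$ is nonexpansive. So $\|x^{i'+1}-\hat x^i\|\le11\ell^{-2}$, and the triangle inequality gives (4.6).

Given $\varepsilon'\in(0,\varepsilon)$, choose a large $k$ with
$$\|x^k-x^*\|+\gamma(r_k)+11\sum_{\ell\ge\ell(k)}\ell^{-2}<\varepsilon'.$$
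By (4.5), (4.6) and induction, $x^{k'}\in B(x^*,\varepsilon')$ for all $k'\ge k$. ∎

**Theorem 4.7.** Let $C=\mathbb R^n$, and let $\phi$ have the KŁ property at a cluster point $x^*$ of $(x^k)$. Then $x^k\to x^*\in\mathcal C^*$. If $\gamma$ is a multiple of $s^\theta$, the following hold.

(i) The case $\theta>1/2$ cannot occur for an infinite sequence.

(ii) If $\theta=1/2$, then $r_k\to0$ linearly.

(iii) If $\theta<1/2$, then (1.2) holds.

*Proof.* We argue as in [13]. By (4.3), $\|v^k\|\le(\varpi/\beta_{\min})\|d^k\|$. For large $k$ with $x^k$ near $x^*$, concavity, (4.4) and the KŁ inequality give

$$\gamma(r_k)-\gamma(r_{k+1})\ge\gamma'(r_k)\,\alpha\|d^k\|^2\ge(\alpha\beta_{\min}/\varpi)\|d^k\|.$$

Since $\|\hat x^k-x^k\|\le(1+\lambda_{\max})\|d^k\|$, a multiple of $\gamma$ satisfies (4.5). Hence $x^k\to x^*$.

In the power case, the same inequalities give $r_k-r_{k+1}\ge Mr_k^{2-2\theta}$ for some $M>0$ and all large $k$. Items (i) and (ii) follow at once. If $\theta<1/2$, then $r_{k+1}^{2\theta-1}-r_k^{2\theta-1}\ge(1-2\theta)M$, which gives (iii). ∎

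## 5. Doubly exponential convergence for subanalytic problems

In this section (H4) holds and $C$ is any nonempty polyhedron. By Proposition 4.5, it suffices to show that some run never ends.

### 5.1. Full convergence with linear constraints

We first need a rough rate. The auxiliary function in the proof is of the type used in [20].

**Proposition 5.1.** If $(x^k)$ has a cluster point $x^*$, then $x^k\to x^*$. Moreover, for some $\theta>0$,

$$r_k=O(1/k),\qquad\sum_{i\ge k}\|\hat x^i-x^i\|=O(k^{-\theta}).$$

*Proof.* By (3.1), $\tilde h:=K\|\cdot\|^2-\phi$ is strongly convex and $w^k:=2Kx^k-v^k\in\partial\tilde h(x^k)$. So the conjugate $\tilde h^*$ is $C^1$, with $\nabla\tilde h^*(w^k)=x^k$. It is subanalytic, because for bounded $w$ the supremum defining it can be restricted to a ball. Define

$$E(y,w):=K\|y\|^2-\langle w,y\rangle+\tilde h^*(w)\quad\text{for }y\in C,$$

and $E:=+\infty$ otherwise. Then
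$$E(y^k,w^k)=\phi(x^k)+\langle v^k,d^k\rangle+K\|d^k\|^2,$$
which lies between $\phi(x^{k+1})$ and $\phi(x^k)$. Also $(2Kd^k+v^k+\xi^k,-d^k)\in\partial E(y^k,w^k)$, and this vector is $O(\|d^k\|)$ by (4.3).

Theorem 2.5 now gives $\theta\in(0,1/2)$ and $M$ such that $r_{k+1}^{1-\theta}\le M\|d^k\|$ for all large $k$ with $x^k\in B(x^*,1)$. For these $k$, and some $M_1>0$,

$$r_k-r_{k+1}\ge M_1r_k^{2-2\theta}.\tag{5.1}$$

This follows from (4.4) if $r_{k+1}\ge r_k/2$, and from $r_k\le1$ otherwise. Consequently

$$\sqrt\alpha\,\|d^k\|\le\sqrt{r_k-r_{k+1}}\le\frac{r_k-r_{k+1}}{\sqrt{M_1}\,r_k^{1-\theta}}\le\frac{r_k^\theta-r_{k+1}^\theta}{\theta\sqrt{M_1}}.$$

So (4.5) holds with a multiple of $s^\theta$, and $x^k\to x^*$. Then (5.1) holds for all large $k$, and gives $1/r_{k+1}-1/r_k\ge M_1$. This proves the first estimate. Summing (4.5) proves the second. ∎

### 5.2. The regularization paths

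Fix an open ball $\Omega$. Let $D\subset\Omega$ be the set where $\phi$ is differentiable. Let $U\subset D$ be the open set of points near which $\phi$ and $\operatorname{dist}(\cdot,C)^2$ are both $C^3$. These sets are definable, $\dim(\Omega\setminus U)<n$, and $V_{t,c}=\nabla\Phi_{t,c}$ on $D$. Put

$$Z(t,c):=\{x\in U:\nabla\Phi_{t,c}(x)=0\}.$$

For $\eta\in(0,1]$, call $(t,c)\in(0,1)\times\Omega$ *$\eta$-regular* if $Z(t,c)$ is finite and the following hold, with $\operatorname{dist}(x,\emptyset)=\infty$.

* **(R1)** For all $x\in D$, $\ \|\nabla\Phi_{t,c}(x)\|\ge\eta\min\{1,\operatorname{dist}(x,Z(t,c))\}$.
* **(R2)** For all $z\in Z(t,c)$, we have $B(z,\eta)\subset U$ and $\|\nabla^2\Phi_{t,c}(z)^{-1}\|\le1/\eta$. The second and third derivatives of $\Phi_{t,c}$ have norm at most $1/\eta$ on $B(z,\eta)$.

This property persists when $\eta$ decreases.

**Lemma 5.2.** There is an integer $N\ge2$ such that, for every $c\in\Omega$ outside a definable set of dimension less than $n$, the pair $(t,c)$ is $t^N$-regular for all small $t$.

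*Proof.* Let $\Gamma$ be the closure of $\{(x,\nabla\phi(x)):x\in D\}$. It is compact and definable, and over $U$ it is the graph of $\nabla\phi$. By Theorem 2.2(ii), the remainder $\Gamma_0:=\{(x,v)\in\Gamma:x\notin U\}$ has dimension less than $n$. Define

$$\pi_t(x,v):=x+t^{-1}v+t^{-3}(x-P_Cx),\qquad(x,v)\in\Gamma.$$

Then $\nabla\Phi_{t,c}(x)=t\big(\pi_t(x,\nabla\phi(x))-c\big)$ on $D$.

Call $(t,c)$ *singular* if $c\in\pi_t(\Gamma_0)$, or if $c$ is a critical value of the map $x\mapsto\pi_t(x,\nabla\phi(x))$ on $U$. For each $t$, these $c$ form a set of dimension less than $n$, by Theorem 2.2(ii) and Sard's theorem. The definable set of singular pairs thus has dimension at most $n$. Hence, for $c$ outside a definable set of dimension less than $n$, only finitely many $t$ make $(t,c)$ singular.

Let $(t,c)$ be nonsingular. The compact set $\pi_t^{-1}(c)$ lies over $U$ and projects onto $Z(t,c)$. At each point of $Z(t,c)$ the Hessian of $\Phi_{t,c}$ is invertible. So $Z(t,c)$ is finite, and (R2) holds for small $\eta$.

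If (R1) failed for every $\eta$, there would be $x_j\in D\setminus Z(t,c)$ with
$$\|\nabla\Phi_{t,c}(x_j)\|=o\big(\min\{1,\operatorname{dist}(x_j,Z(t,c))\}\big).$$
A subsequence of $(x_j,\nabla\phi(x_j))$ would converge to a point of $\pi_t^{-1}(c)$. Along it, $x_j$ tends to some $z\in Z(t,c)$, which contradicts the invertibility of the Hessian at $z$.

Every nonsingular pair is therefore $\eta$-regular for some $\eta$. It remains to apply Lemma 2.4 to the supremum of these $\eta$, taken to be $0$ if there is none. ∎

When $Z(t,c)$ is finite and has at least $\nu$ points, let $X_\nu(t,c)$ be its $\nu$-th point in lexicographic order. By Theorem 2.2(i) this gives finitely many bounded definable maps. Apply Theorem 2.3 to their extensions by zero, and let $p_0$ be a common exponent. Fix a multiple $p=p(\Omega)$ of $p_0$ with $p\ge4N+4$, and let $m=2p^2$.

For $s\in(0,1/2)$, call $c\in\Omega$ *$s$-good* if the following hold.

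* **(G1)** The pair $(t,c)$ is $t^N$-regular whenever $0<t<(2s)^p$.
* **(G2)** Each map $\tau\mapsto X_\nu(\tau^p,c)$ is defined either nowhere or everywhere on $(0,2s)$. In the second case it is $C^{m+1}$ there, and its derivatives of orders $1$ and $m+1$ have norm at most $s^{-1/2}$.

The maps in the second case are called the *paths* of $c$. Each path $X$ is Lipschitz, so it has a limit $X(0)$. Since $V_{\tau^p}(X(\tau))=0$, the argument used for $z^*$ in Proposition 4.5 shows that

$$X(0)\in\mathcal C^*.\tag{5.2}$$

**Lemma 5.3.** There is $\kappa>0$ such that the points of $\Omega$ that are not $s$-good form a set of volume $O(s^\kappa)$ as $s\downarrow0$.

*Proof.* Being $s$-good is a first-order property of $(s,c)$, and it persists when $s$ decreases. Let $\bar s(c)$ be the supremum of the $s$ for which $c$ is $s$-good, or $0$ if there is none. This function is definable. By Lemma 5.2 and the choice of $p$, it is positive outside a set of dimension less than $n$.

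Hence $\bar s$ is positive and continuous outside a compact definable set $\Sigma\supset\partial\Omega$ with $\dim\Sigma<n$. The definable function
$$\varepsilon\mapsto\min\{\bar s(c):c\in\Omega,\ \operatorname{dist}(c,\Sigma)\ge\varepsilon\}$$
is positive, so it exceeds $\varepsilon^{1/\kappa}$ for some $\kappa>0$ and all small $\varepsilon$. For small $s$, a point that is not $s$-good thus lies within $s^\kappa$ of $\Sigma$. Theorem 2.2(iv) completes the proof. ∎

The next lemma shows that one stage squares the parameter without losing the path.

**Lemma 5.4.** There is $s_0>0$, depending only on $n$, $p$ and $N$, with the following property. Let $c$ be $s$-good, let $X$ be one of its paths, and let $0<\tau\le s\le s_0$ and $t=\tau^p$. If $\|u-X(\tau)\|\le t^p$, then

$$\|V_t(u)\|\le t,\qquad\|u-X(0)\|\le2\tau^{1/2}.\tag{5.3}$$

Moreover, in Steps 4–6 of Algorithm 4.1 the matrix $H$ is invertible, and

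$$\|u^+-X(\tau^2)\|\le t^{2p},\qquad\|u^+-u\|\le\tau^{1/3}.\tag{5.4}$$

*Proof.* All implied constants depend only on $n$, $p$ and $N$, and we take $s_0$ small. The derivatives in (G2) are bounded by $\tau^{-1/2}$. So $\|u-X(0)\|\le t^p+\tau^{1/2}$, while (R2) gives $\|V_t(u)\|\le t^{p-N}$. This proves (5.3).

*The scale matrix.* Put $A:=\nabla^2\Phi_t(X(\tau))$ and $W:=B(X(\tau),2t^{p-1})$. Then $W\subset B(X(\tau),t^N)\subset U$, and (R2) gives $\|\nabla^2\Phi_t-A\|\le2t^{p-N-1}$ on $W$.

We have $\tau\le\tau_i<2\tau$ and $0\le t_i-t\le pmt^p$. Since $I-P_C$ is nonexpansive,
$$\|\nabla^2\Phi_{t_i}-\nabla^2\Phi_t\|\le(1+2t^{-3})(t_i-t)=O(t^{p-3})\quad\text{on }W.$$
Each column of $H$ is the average of the corresponding column of $\nabla^2\Phi_t$ over a segment in $W$. Hence $\|H-A\|=O(t^{p-N-1})$. As $\|A^{-1}\|\le t^{-N}$, the matrix $H$ is invertible with $\|H^{-1}\|\le2t^{-N}$. Using $N\ge2$ and $p\ge4N+4$, we obtain

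$$\|I-H^{-1}\nabla^2\Phi_{t_i}(y)\|=O(t^{p-2N-1})\le t^{p/2},\qquad y\in W.\tag{5.5}$$

*The scaled steps.* We have $\|X(\tau_i)-X(\tau)\|\le mt^p\tau^{-1/2}$. So the ball $B(X(\tau_i),t^{p-1})$ contains $u$ and is contained in $W$. On this ball the map $y\mapsto y-H^{-1}V_{t_i}(y)$ fixes the center and, by (5.5), contracts with factor $t^{p/2}$. Therefore

$$\|y_i-X(\tau_i)\|\le t^{p-1+p(m+2)}.$$

*The boost.* The nodes have spacing $t^p$ and lie within $2\tau$ of $\tau^2$. Their Lagrange basis polynomials $L_i$ thus satisfy

$$\sum_{i=0}^m|L_i(\tau^2)|\le\sum_{i=0}^m\frac{(2\tau)^m}{t^{pm}\,i!\,(m-i)!}=\frac{(4\tau)^m}{m!\,t^{pm}}\le t^{-pm}.$$

We combine this with the remainder formula for interpolation, applied to $\langle e,X\rangle$ for unit vectors $e$. Since $\tau^m=t^{2p}$,

$$\|u^+-X(\tau^2)\|\le t^{3p-1}+\tau^{-1/2}\frac{(2\tau)^{m+1}}{(m+1)!}\le t^{2p}\big(t^{p-1}+2\tau^{1/2}\big)\le t^{2p}.$$

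Finally, $\|u^+-u\|\le t^{2p}+\tau^{1/2}+t^p\le\tau^{1/3}$. ∎

### 5.3. The main theorem

**Theorem 5.5.** Assume (H1)–(H4), and let $C$ be $\mathbb R^n$ or a nonempty polyhedron. For every $x^0\in C$ and all admissible choices in Algorithm 4.2, the following holds with probability one.

If the algorithm does not stop at a critical point and $(x^k)$ has a cluster point $x^*$, then $x^k\to x^*$ and $z^k\to z^*$, where $x^*,z^*\in\mathcal C^*$ and $\phi(z^*)=\phi(x^*)$. Moreover, there is $\mu>1$ such that, for all large $k$,

$$\max\big\{\phi(x^k)-\phi(x^*),\ \|d^k\|,\ \operatorname{dist}(x^k,\mathcal C^*),\ \|z^k-z^*\|\big\}\le\exp(-\mu^k).\tag{5.6}$$

In particular, if $x^*$ is an isolated critical point, then $\|x^k-x^*\|\le\exp(-\mu^k)$ for all large $k$.

*Proof.* **Part 1: two events of probability one.** Let $\Omega_R$ be the open ball of integer radius $R$ about the origin. A run with $p_\ell=p(\Omega_R)=p$ starts with the value
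$$s_\ell:=k_\ell^{-1/(2p)}\le2^{-\ell/(2p)}$$
of $\tau$, which is determined before $c$ is drawn. By Lemma 5.3, the probability that this run is started with a center in $\Omega_R$ that is not $s_\ell$-good is $O(\ell^{2n}2^{-\kappa\ell/(2p)})$. This is summable in $\ell$. By the Borel–Cantelli lemma, almost surely:

(a) for every $R$, only finitely many runs with $p_\ell=p(\Omega_R)$ have a center in $\Omega_R$ that is not $s_\ell$-good.

Next, fix $t$ and $c$. Consider $T(x):=x-\nabla\Phi_t(x)/(2K_t)$ on the set where $\phi$ is differentiable, which has full measure. Adding (4.1) to the same inequality with $x$ and $y$ exchanged gives
$$\langle\nabla\Phi_t(x)-\nabla\Phi_t(y),x-y\rangle\le K_t\|x-y\|^2.$$
Hence $\|T(x)-T(y)\|\ge\|x-y\|/2$. So $T$ has a Lipschitz inverse, and preimages of null sets under $T$ are null. The initial point $u$ has a density, given $c$ and the past. Therefore, almost surely:

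(b) in every run, $\phi$ is differentiable at all iterates of the descent phase.

**Part 2: some run never ends.** Fix an outcome that satisfies (a) and (b) and has a cluster point $x^*$. By Proposition 5.1, $x^k\to x^*$. Take $\Omega=\Omega_R$ with $R>\|x^*\|+1$, and let $G$ be a Lipschitz constant of $\phi$ on $\Omega$.

Suppose that infinitely many runs are started. Consider those with $p_\ell=p(\Omega)=p$, and write $t_*=k_\ell^{-1/2}$ for the initial value of $t$. As $\ell\to\infty$, Proposition 5.1 and $k_\ell\ge2^\ell$ give

$$b\to x^*,\quad\phi(b)-\phi(x^*)=O(t_*^2),\quad t_*=o(\delta^2),\quad s_\ell^{1/2}=o(\delta),\quad\sum_{k\ge k_\ell}\|\hat x^k-x^k\|=o(\delta).\tag{5.7}$$

For large $\ell$ we have $B(b,6\delta)\subset\Omega$ and $s_\ell\le s_0$, and the center $c$ is $s_\ell$-good by (a). We show that, for large $\ell$, such a run cannot end.

*It is not ended by Step 4 of Algorithm 4.2.* The run starts at $x^{k_\ell}=b$, and its trial points lie in $B(b,5\delta)$. By the last estimate in (5.7), $\hat x^k\in B(b,6\delta)$ as long as the run is active.

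*It does not quit in the descent phase.* Suppose that it issues $P_C\bar u$. By (4.1), no point of a descent segment has a larger value of $\Phi_{t_*}$ than the start of that segment. The initial point lies within $t_*^2$ of $b\in C$ and within $2\delta$ of $c$. Hence

$$\Phi_{t_*}(\bar u)\le\phi(b)+\big(G+\tfrac12\big)t_*^2+2t_*\delta^2.$$

On the other hand, $\|\bar u-c\|\ge3\delta$ and
$$G\operatorname{dist}(\bar u,C)\le\frac{\operatorname{dist}(\bar u,C)^2}{2t_*^2}+\frac{G^2t_*^2}2.$$
Together with (5.7), these inequalities give

$$\phi(P_C\bar u)\le\Phi_{t_*}(\bar u)-\tfrac92t_*\delta^2+\tfrac12G^2t_*^2\le\phi(x^*)+O(t_*^2)-\tfrac52t_*\delta^2<\phi(x^*).$$

The next main iterate would then have a value below $\phi(x^*)$, which is impossible.

*It does not quit in any stage.* By (b), the descent phase finishes at a point $u\in D\cap B(b,4\delta)$ with $\|\nabla\Phi_{t_*}(u)\|\le t_*^{2p}$. By (R1) and (G2), there is a path $X$ with
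$$\|u-X(s_\ell)\|\le t_*^{2p-N}\le t_*^p.$$
Thus Lemma 5.4 applies to the first stage. By (5.4) and induction, it applies with the same path to every stage that is reached. So the first test in (4.2) and the tests in Steps 4 and 6 are always passed.

By (5.3), the point $u$ of each stage lies within $4s_\ell^{1/2}$ of that of the first stage. By (5.7) it lies in $B(b,5\delta)$, which is the second test in (4.2).

Finally, $X(0)$ is critical by (5.2), and $\|X(0)-b\|\le5\delta$. So $\phi(X(0))\to\phi(x^*)$ as $\ell\to\infty$. By Lemma 3.3(ii), $\phi(X(0))=\phi(x^*)$ for large $\ell$. At every stage, (5.3) then gives

$$\phi(P_Cu)\le\phi(x^*)+2G\tau^{1/2}\le\phi(x^k)+\tau^{1/4},$$

which is the third test in (4.2).

The run therefore never ends, contradicting the existence of infinitely many runs.

**Part 3: the rates.** Proposition 4.5 now gives every assertion except the bound on $\operatorname{dist}(x^k,\mathcal C^*)$. Let $\Delta(s)$ be the supremum of $\operatorname{dist}(x,\mathcal C^*)$ over those $x\in B(x^*,1)$ for which there are $y\in C$, $v\in\partial_c\phi(x)$ and $\xi\in N_C(y)$ with
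$$\|y-x\|+\|v+\xi\|\le s.$$
The function $\Delta$ is definable, and $\Delta(0^+)=0$ by Lemma 3.3(i) and compactness. By Theorem 2.2(iii), $\Delta(s)=O(s^q)$ for some $q>0$. Then (4.3) gives $\operatorname{dist}(x^k,\mathcal C^*)=O(\|d^k\|^q)$. Decreasing $\mu$ slightly proves (5.6). ∎

Each iteration uses at most two subgradients. Hence, in the situation of Theorem 5.5, all the quantities in (5.6) fall below $\epsilon$ after $O(\log\log(1/\epsilon))$ subgradient evaluations. This count includes the evaluations spent on failed runs.

## 6. Optimality of the rate

Bounds on the order of deterministic root-finding methods are classical [7]. Their interpolation argument has a Gaussian version that covers randomized methods. By a *randomized first-order method* on $\mathbb R$ we mean a rule that chooses each query $x_k$ as a measurable function of a random seed and of the earlier answers $\phi(x_i),\phi'(x_i)$. Approximate solutions are counted as queries.

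**Theorem 6.1.** For every randomized first-order method there is a real analytic $\phi:\mathbb R\to\mathbb R$, with $1/2\le\phi''\le3/2$ and minimizer $x^*$, such that almost surely
$$|x_k-x^*|\ge\exp(-M3^k)\quad\text{for some }M<\infty\text{ and all }k.$$
This function satisfies (H1)–(H4) with $h(x)=x^2/2$.

*Proof.* Let $a_j,b_j$ be independent standard Gaussian variables, independent of the seed. Put

$$\psi(x):=\sum_{j\ge0}e^{-j}(a_j\cos jx+b_j\sin jx),\qquad\phi(x):=\tfrac12x^2+\psi(x).$$

Almost surely $\psi$ is analytic. The event $\mathcal A$ that $|\psi'|\le1/2$ and $|\psi''|\le1/2$ on $\mathbb R$ has positive probability. On $\mathcal A$ we have $|x^*|\le1/2$.

Let $y_k\in[-\pi,\pi)$ be congruent to $x_k$ modulo $2\pi$. The function $\varrho(x,y):=|\sin((x-y)/2)|$ satisfies the triangle inequality. On $\mathcal A$ put $\varepsilon_k:=\varrho(y_k,x^*)$. Then $\varepsilon_k\le|x_k-x^*|$ and $|y_k-x^*|\le4\varepsilon_k$, so $|\phi'(y_k)|\le6\varepsilon_k$.

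Condition on the seed and the first $k$ answers. This amounts to conditioning successively on the linear forms $\psi(y_i),\psi'(y_i)$, $i\le k$, of the Gaussian coefficients. So $\phi'(y_{k+1})$ is conditionally Gaussian. Its standard deviation is the $\ell^2$-norm of the form $\psi\mapsto\psi'(y_{k+1})$, restricted to the common kernel of the observed forms. This kernel contains

$$f(x):=\sin(x-y_{k+1})\prod_{i\le k}\varrho(x,y_i)^2.$$

The function $f$ is a trigonometric polynomial of degree at most $k+1$ with $|f|\le1$. By Parseval's identity, its coefficients in the basis $e^{-j}\cos jx$, $e^{-j}\sin jx$ have $\ell^2$-norm at most $e^{k+2}$. The standard deviation is therefore at least $e^{-k-2}\Pi_k$, where
$$\Pi_k:=f'(y_{k+1})=\prod_{i\le k}\varrho(y_{k+1},y_i)^2.$$

This has two consequences. First, the event that $\phi'(y_{k+1})=0$ and $\Pi_k>0$ is null. By induction, almost surely on $\mathcal A$ every $\varepsilon_k$ is positive. Second, $|\phi'(y_{k+1})|<e^{-2k}\Pi_k$ has probability at most $e^{2-k}$. By the Borel–Cantelli lemma, almost surely on $\mathcal A$ we have $6\varepsilon_{k+1}\ge e^{-2k}\Pi_k$ for all large $k$.

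For such $k$, either $\varepsilon_{k+1}\ge\frac12\min_{i\le k}\varepsilon_i$, or $\Pi_k\ge\prod_{i\le k}(\varepsilon_i/2)^2$. In both cases the sums $S_k:=\sum_{i\le k}\log(1/\varepsilon_i)$ satisfy $S_{k+1}\le3S_k+4k+2$. Hence $S_k=O(3^k)$. By Fubini's theorem, some fixed realization of $\psi$ in $\mathcal A$ has this property for almost every seed. ∎

## 7. Conclusions

For subanalytic DC problems, with or without linear constraints, the KŁ exponent limits BSSM but does not limit first-order methods. One additional subgradient per iteration replaces the polynomial rate (1.2) by a doubly exponential one. By Theorem 6.1, only the base $\mu$ can be improved in general.

The result is asymptotic and assumes exact arithmetic and exact oracles. The base $\mu$ and the iteration from which (5.6) holds depend on the problem and on the random draws, and we give no bound for them. We make no claim about practical performance. Bounding these constants in terms of the degree of semialgebraic data is a natural next question.
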